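\documentclass[journal, onecolumn, a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\capint}{\mathrm{C}_{\mathrm{I}}}
\newcommand{\capadv}{\mathrm{C}_{\mathrm{adv}}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\tZ}{\tilde{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{The interactive capacity of erasure channels \\ at low noise and for large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{interactive capacity} of a noisy channel is the best rate at which two-party protocols can be simulated over it. We study erasure channels without feedback, in the setting where the simulated protocol is alternating and the simulation has a fixed, but otherwise arbitrary, order of speaking.

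We show that the binary erasure channel with erasure probability $\epsilon$ has interactive capacity $1-2\epsilon\log_2(1/\epsilon)+O(\epsilon)$ as $\epsilon\to0$. Earlier bounds left even the order of the gap to $1$ open, between $\epsilon$ and $\epsilon\log(1/\epsilon)$. For $q$-ary protocols over the $q$-ary erasure channel, we show that the interactive capacity is $(1-\epsilon)/(1+\epsilon)$ at every erasure probability, up to a factor $1+O((\log q)/q)$.

The upper bounds come from using error pattern analysis as a converse technique. In the binary case, we compare the executions of an arbitrary simulation under two erasure patterns that differ in a single position.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that Alice and Bob hold a conversation in which they speak in turns, one symbol at a time, and that the channel between them erases each symbol with probability $\epsilon$. Schulman \cite{S96} proved that noise lengthens such a conversation by only a constant factor. The best achievable ratio of the original length to the new length is the \emph{interactive capacity} of the channel.

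For one-way communication the binary erasure channel is very simple, and its Shannon capacity is $1-\epsilon$ with or without feedback. Much less is known about its interactive capacity $\capint(\epsilon)$. Aggarwal and Mukherjee \cite{AM24}, improving on Ben-Yishai et al.\ \cite{BKOS21}, proved that $\capint(\epsilon)\geq0.104(1-\epsilon)$. For small $\epsilon$, Gelles and Haeupler \cite{GH17} achieved the rate $1-O(\epsilon\log\frac1\epsilon)$. The only upper bound that we know of in the literature is the Shannon capacity.

The difficulty is that a sender does not see which of its symbols were erased. The protocol of \cite{AM24} supplies this information through a parity bit attached to every message. This halves the rate even when there is no noise, and reducing that cost is left there as an open task. Here we determine how much the missing information has to cost.

\subsection{Results}\label{sec:results}

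All the results concern the model of \cite{AM24}, which is recalled in Section~\ref{sec:prelim}. The original protocol is alternating, the simulation may use any order of speaking that is fixed in advance, and there is no feedback. Logarithms are to base $2$.

\begin{theorem}\label{th:main}
As $\epsilon\to0$, the interactive capacity of the binary erasure channel satisfies
$$
\capint(\epsilon)=1-2\epsilon\log\frac1\epsilon+O(\epsilon).
$$
The lower bound is achieved by deterministic simulations. The upper bound holds even for simulations with shared randomness.
\end{theorem}

Equivalently, $\capint(\epsilon)=1-2h(\epsilon)+O(\epsilon)$, where $h$ is the binary entropy function. An erasure costs one channel use in one-way communication, but $2\log\frac1\epsilon+O(1)$ channel uses in a conversation. To leading order, this is twice what a \emph{bit flip} costs in one-way communication. With feedback, plain retransmission achieves the rate $\frac{1-\epsilon}{1+\epsilon}$, so feedback changes the order of the gap to $1$.

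The same analysis identifies the best constant in the rate $1-\Theta(h(\epsilon))$ of \cite{GH17} for adversarial erasures.

\begin{corollary}\label{cor:adv}
Let $\capadv(\epsilon)$ be the interactive capacity for binary simulations with private randomness, against an adversary who erases at most an $\epsilon$ fraction of the transmissions. As $\epsilon\to0$,
$$
\capadv(\epsilon)=1-2\epsilon\log\frac1\epsilon+O\Bigl(\epsilon\log\log\frac1\epsilon\Bigr).
$$
\end{corollary}

Our second theorem applies at every noise level. Let $\capint(q,\epsilon)$ be the interactive capacity when the original protocol and the channel both use $q$ letters, so that the Shannon bound is again $1-\epsilon$.

\begin{theorem}\label{th:large}
Uniformly over $q\geq3$ and $\epsilon\in(0,1)$,
$$
\capint(q,\epsilon)=\frac{1-\epsilon}{1+\epsilon}\Bigl(1+O\Bigl(\frac{\log q}{q}\Bigr)\Bigr).
$$
\end{theorem}

For a channel that erases packets, the relative error in Theorem~\ref{th:large} is exponentially small in the packet length. The Markov chain of \cite{AM24} advances by $\frac{1-p}{1+p}$ messages per round when rounds are lost with probability $p$. Theorem~\ref{th:large} shows that, in the limit of long packets, no simulation does better.

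\subsection{Techniques}\label{sec:technique}

Here is the reason for the constant $2$. Near rate $1$, the transmitted bits must look almost uniform. If Bob misses a bit, Alice eventually has to send something redundant. She can afford to do so only about an $\epsilon$ fraction of the time. Bob must therefore ask for it with a string that has probability about $\epsilon$ in normal operation, and this takes him $\log\frac1\epsilon$ transmissions. Meanwhile Alice treats his request as part of the conversation, and her $\log\frac1\epsilon$ replies are wasted too.

Our simulation follows this outline. The idea of reserving a rare string as a request to go back, and of randomizing the transcript to keep that string rare, comes from \cite{GH17}. What we add is a handshake that has constant length after an isolated erasure and remains correct under every erasure pattern.

The main contribution is the converse. As in Kol and Raz \cite{KR13}, the hard protocol is pointer chasing on a tree, and information about nodes off the true path is counted as waste. We define a potential function under which each transmission of an arbitrary simulation has a nonnegative \emph{loss}. While the losses are small, the conditional law of the inputs singles out a node of the tree, and this node can only move downwards.

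Error pattern analysis was introduced in \cite{AM24} to study one particular protocol. We apply it to an unknown protocol, by comparing a pattern with one erasure to a pattern with none. The sender of the erased bit follows the same strategy under both. We show that she keeps following her erasure-free behaviour until the likelihood ratio of the two patterns is large, and that each doubling of this ratio costs two channel uses. The change of measure is in the spirit of the lower bounds for quickest change detection of Lorden \cite{Lorden71} and Lai \cite{Lai98}.

The same potential function gives the converse for large alphabets. It shows that almost every message of the original protocol needs a change of speaker among the \emph{delivered} symbols. This is a round lower bound of the kind familiar from pointer chasing \cite{NW93}.

\subsection{Related works}\label{sec:rel}

A survey of interactive coding is given in \cite{gelles17}. Kol and Raz \cite{KR13} proved the upper bound $1-\Omega(\sqrt{h(\epsilon)})$ for the binary symmetric channel, using protocols that are not alternating. Haeupler \cite{Haeupler14} achieved the rate $1-O(\sqrt\epsilon)$ for alternating protocols. He gave a heuristic argument for its optimality, based on the cost of detecting errors, and observed that it does not apply to erasures. Efremenko et al.\ \cite{EKPS23} bounded the rate away from $1$ for large alphabets and arbitrary orders of speaking. Haeupler and Velingker \cite{HV17} showed that protocols with long messages admit the rate $1-O(h(\epsilon))$ against oblivious bit flips.

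For erasures, the protocol of \cite{AM24} builds on one by Efremenko, Gelles and Haeupler \cite{EGH16}. Gelles and Iyer \cite{GI18} simulate binary protocols over a four-letter channel at a cost of two transmissions per erasure. These schemes, and ours for large alphabets, are relatives of the alternating bit protocol \cite{BSW69}. Theorem~\ref{th:main} shows that, without spare channel letters, a rate of $1-O(\epsilon)$ is impossible for binary protocols.

\subsection{Notation and organization}\label{sec:org}

We write $z^j$ for the first $j$ letters of a string $z$, and $|z|$ for its length. The relation $u\preceq w$ means that $u$ is a prefix of $w$, and $u\prec w$ that it is a proper prefix. Two strings are \emph{incomparable} if neither is a prefix of the other. We set $x^+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $o(\cdot)$ refers to the protocol length tending to infinity with the other parameters fixed.

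Section~\ref{sec:prelim} defines the model and states two explicit bounds. Section~\ref{sec:alg} contains the simulation protocols and proves all the lower bounds. Section~\ref{sec:potential} introduces the potential function and proves the upper bound for large alphabets. Section~\ref{sec:pattern} proves the upper bound in Theorem~\ref{th:main}, and Section~\ref{sec:conc} lists what remains open.

\section{Problem description and results}\label{sec:prelim}

An \emph{alternating $q$-ary protocol} $\pi$ of length $n$ has $n$ rounds. Alice speaks in the odd rounds and Bob in the even ones. The letter $m_i\in\Z_q$ of round $i$ is a function of the speaker's input and of $m^{i-1}$. The string $m=m^n$ is the \emph{transcript}.

A \emph{simulation} of $\pi$ consists of $N$ channel uses, which we call \emph{slots}. Each slot is assigned to one sender in advance, in an arbitrary order. The sender chooses a letter of $\Z_q$ as a function of its input and of what it has received so far. Each letter is replaced by an erasure mark with probability $\epsilon$, independently of everything else, and the sender is not told the outcome. At the end, each party outputs an estimate of $m$. The \emph{error probability} is the maximum, over all inputs, of the probability that some estimate is wrong.

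\begin{definition}\label{def:rate}
A rate $R$ is \emph{achievable} if every sequence of alternating $q$-ary protocols of lengths $n=1,2,\ldots$ has simulations with $n/N\to R$ and with error probability tending to $0$. The supremum of the achievable rates is $\capint(q,\epsilon)$, and $\capint(\epsilon)=\capint(2,\epsilon)$.
\end{definition}

The quantity $\capadv(\epsilon)$ is defined in the same way for $q=2$, with two changes. The parties may toss private coins after the inputs are fixed. The erasures, at most $\epsilon N$ in number, are chosen by an adversary who sees the inputs and the communication.

The lower bound in Theorem~\ref{th:main} has the following explicit form.

\begin{theorem}\label{th:lower}
For every $\epsilon\in(0,1)$ and every integer $\ell\geq8$, with $k=\lceil\log(4\ell+1)\rceil$,
$$
\capint(\epsilon)\geq\frac{1-(2\ell+11)\epsilon-10k\ell\epsilon^2}{1+2^{2-\ell}}.
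$$
\end{theorem}

Theorem~\ref{th:large} is an immediate consequence of the next statement.

\begin{theorem}\label{th:strong}
Let $\gamma_q=\frac{84\ln q}{2q-3}$. For every $\epsilon\in(0,1)$,
$$
\frac{q}{q+4}\cdot\frac{1-\epsilon}{1+\epsilon}\;\leq\;\capint(q,\epsilon)\;\leq\;\Bigl(1+\frac{\gamma_q\,\epsilon}{1+\gamma_q}\Bigr)\frac{1-\epsilon}{1+\epsilon},
$$
where the lower bound holds for $q\geq3$ and the upper bound for $q\geq2$.
\end{theorem}

\section{Simulation protocols for the erasure channel}\label{sec:alg}

\subsection{Masking the transcript}

Suppose that the parties share a \emph{mask} $r\in\Z_q^n$. They can then run $\pi$ with $r_i$ added to the $i$th letter by the speaker and subtracted by the listener. This is an alternating protocol with transcript $m+r$, and it suffices to simulate it. As in \cite{BKOS21}, the randomness for the mask is taken from the channel.

\begin{lemma}\label{lem:mask}
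Fix $q$, $\epsilon\in(0,1)$, an integer $v$ and a set $S\subseteq\Z_q^v$. There is a random mask $r$, determined by a seed of at most $v\lceil\sqrt n\rceil$ uniform letters, with the following property. With probability $1-o(1)$, uniformly in $m$, at most $n|S|q^{-v}+o(n)$ of the windows of $v$ consecutive letters of $m+r$ lie in $S$. Deterministic parties can share such a seed using $o(n)$ slots, with failure probability $o(1)$.
\end{lemma}

\begin{IEEEproof}
Cut the rounds into segments of length $\lceil\sqrt n\rceil$. On each segment, let $r$ repeat an independent uniform word of length $v$. A window inside a segment is then uniform, and only $o(n)$ windows meet two segments. The counts for different segments are independent, so their sum has variance $O(n^{3/2})$. Chebyshev's inequality gives the first claim.

To produce the seed, Bob sends $\lceil n^{2/3}\rceil$ dummy letters. Alice extracts uniform letters from the erasure indicators by von Neumann's method \cite{vN51} and rejection sampling. She obtains enough of them with probability $1-o(1)$. She then sends each letter of the seed $\lceil\log^2n\rceil$ times.
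\end{IEEEproof}

\subsection{Large alphabets}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:strong}]
First consider an alternating protocol that uses only the letters $1,\ldots,q-1$. Let the slots alternate. Each party keeps a register in $\Z_q$, initially $0$, and sends its content in each of its slots. To speak a letter, a party adds that letter to its register. The listener waits until it receives an unerased value different from the previous content of that register. It then recovers the letter and speaks the next one.

A register changes again only after the other party has replied, so every letter is recovered correctly. A letter takes $1+2G$ slots, where $G$ is the number of erased attempts. These numbers are independent and geometric with mean $\epsilon/(1-\epsilon)$. Hence $n'$ letters take $\frac{1+\epsilon}{1-\epsilon}n'+o(n')$ slots with probability $1-o(1)$.

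Now take a masked $q$-ary protocol. Encode its alphabet by $1,\ldots,q-1$, with two chosen letters sharing one code letter. When that code letter is spoken, the listener makes a dummy reply and the speaker then says which letter was meant. This is possible since $q-1\geq2$. By Lemma~\ref{lem:mask} with $v=1$, the new protocol ends within $n'=n(1+4/q)+o(n)$ rounds with probability $1-o(1)$.
\end{IEEEproof}

\subsection{The binary protocol}\label{sec:binary}

Fix $\ell\geq8$ and $k=\lceil\log(4\ell+1)\rceil$, and note that $k+2\leq\ell$. Extend $\pi$ beyond round $n$ by ones. Alice sends in the odd slots and Bob in the even ones. Each party keeps an estimate $\tm$ of the transcript, initially empty, and finally outputs its first $n$ bits. Each party is in one of four modes, starting in \textsc{data}.

There are two \emph{interrupts}. They apply in every mode, and a symbol that causes an interrupt is not processed further.
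\begin{itemize}
\item A party that receives an erasure starts mode \textsc{call} from the beginning.
\item A party whose last $\ell+1$ received symbols are $0^\ell1$ starts mode \textsc{sync} from the beginning.
\end{itemize}
The modes are as follows.
\begin{itemize}
\item \textsc{data}. The party classifies the current slot according to its own view. The slot is \emph{void} if round $|\tm|+1$ of $\pi$ does not belong to the sender of the slot. Otherwise, it is \emph{stuffed} if the previous $\ell-1$ symbols of that sender were all $0$. In a void or stuffed slot, the symbol $1$ is prescribed. In any other slot, the sender transmits its next bit of $\pi$ given $\tm$, and the party appends the bit that it sent or received to $\tm$.

\item \textsc{call}. The party sends $0^\ell1$ in its next $\ell+1$ slots and ignores the bits that it receives. Sending the final $1$ \emph{completes} the call, and the party at once starts \textsc{sync}.

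\item \textsc{sync}. Suppose that the mode starts after slot $T$, and put $t=T-2\ell-1$. The party's \emph{flag} is $1$ if it saw no erasure in slots $t-5\ell,\ldots,t-1$, and $0$ otherwise. In its own slots it sends:
\begin{enumerate}[a)]
\item a prescribed $1$, and then its flag;
\item the $k$ bits of $|\tm|\bmod 2^k$, unless its own flag and the received flag are both $1$;
\item two prescribed \emph{closing} ones.
\end{enumerate}
On receiving the first closing one, the party \emph{rewinds}. If both flags are $1$, it restores $\tm$ to its value just before slot $t$. Otherwise, it computes $d\in\{0,\ldots,2^k-1\}$, equal to $|\tm|$ minus the received number modulo $2^k$, and deletes the last $d$ bits of $\tm$ if $d\leq2\ell$. Once it has sent and received both closing ones, it enters \textsc{data}.

\item \textsc{idle}. A party that receives a $0$ where a $1$ is prescribed enters this mode. It sends ones until the next interrupt.
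\end{itemize}

\subsection{Progress analysis}

We prove the following guarantee, which holds for every erasure pattern.

\begin{theorem}\label{th:correct}
Let $e$ be the number of erased slots. Let $e'$ be the number of erased slots that have another erasure among the preceding $5\ell$ slots. Let $F$ be the number of indices $i$ with $m_i=m_{i-2}=\cdots=m_{i-2(\ell-2)}=0$. Both outputs are correct if
$$
N\geq n+2F+(2\ell+11)e+2ke'.
$$
\end{theorem}

We first describe how the modes evolve.

\begin{lemma}\label{lem:modes}
Let $T=t+2\ell+1$.
\begin{enumerate}[i)]
\item If a party starts \textsc{sync} after slot $T$, then slot $t$ was erased, and this party saw no erasure in $(t,T]$.
\item If slot $t$ is erased, then the execution proceeds as follows for as long as no further slot is erased. Both parties start \textsc{sync} after slot $T$ and are not interrupted again. They enter \textsc{data} together $8$ slots later if no slot in $[t-5\ell,t-1]$ was erased, and $8+2k$ slots later otherwise.
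\item Suppose that a party, during a \textsc{sync} started after slot $T$, receives in slot $s$ a $1$ that causes no interrupt. Then no slot in $(t,s]$ is erased.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
i) A party in \textsc{call} has received at most $\ell$ symbols since its last erasure. It therefore leaves this mode only by completing a call. The first symbol that a party sends after starting \textsc{sync} is a $1$, unless it is back in \textsc{call}. A run of sent zeros has length at most $k+1<\ell$ in \textsc{sync}, and at most $\ell-1$ in \textsc{data}, and \textsc{sync} ends with ones. Hence a party sends $0^\ell1$ only as a completed call. So in both ways of starting \textsc{sync}, a call was completed in slot $T$, and that call was caused by an erasure in slot $t$. The caller saw no later erasure, since it did not restart. Neither did a party that received the call intact.

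ii) The receiver of slot $t$ completes its call in slot $T$, and this interrupts the other party. By i), a later interrupt needs a later erasure. The two parties thus exchange their \textsc{sync} strings faithfully, and each string has length $4$ or $4+k$.

iii) The party in question saw no erasure in $(t,s]$, by i) and since it has not been interrupted. Suppose that the other party saw one in a slot $t'\in(t,s)$. The first $1$ that the other party sends after $t'$ completes a call, in a slot $s'$ with $T<t'+2\ell+1\leq s'\leq s$. This call arrives intact and causes an interrupt in slot $s'$, which is a contradiction.
\end{IEEEproof}

Call the parties \emph{steady} when both are in \textsc{data}.

\begin{lemma}\label{lem:recover}
Steady parties hold the same prefix of the true transcript, classify slots in the same way, and remain steady until the next erasure. If they hold $m^*$ just before that erasure, then both estimates extend $m^*$ until the parties are steady again, and at that moment both equal $m^*$.
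\end{lemma}

\begin{IEEEproof}
We use induction over the steady periods. Suppose that a period begins with equal and correct estimates, either in slot $1$ or directly after a \textsc{sync} without erasures. Then the parties agree on the current run of zeros of each sender. By Lemma~\ref{lem:modes}, there is no interrupt before the next erasure. The first assertion follows for this period.

Let that erasure occur in slot $t_0$. We show that the following holds until the parties are steady again:
\begin{quote}
$(*)$ Both estimates extend $m^*$ by at most $2\ell$ bits, and some party is outside \textsc{data} and holds exactly $m^*$.
\end{quote}
The receiver of slot $t_0$ keeps $m^*$, and its next $\ell$ symbols are zeros. The other party leaves \textsc{data} at the latest when the last of these is sent, because a $1$ is prescribed there. So it appends at most $2\ell$ bits to $m^*$. It remains to examine rewinds and entries into \textsc{data}.

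Consider a rewind during a \textsc{sync} started after slot $T=t+2\ell+1$. By Lemma~\ref{lem:modes}, $t$ is the latest erased slot, both parties started this \textsc{sync} together, and the received flag and length are the true ones. Suppose that both flags are $1$. Then $t=t_0$: otherwise, as $5\ell\geq2\ell+9+2k$, Lemma~\ref{lem:modes}~ii) would have made the parties steady between $t_0$ and $t$. So the rewind restores $m^*$. If some flag is $0$, the rewind gives $m^*$ by $(*)$, since $2^k>4\ell$.

Finally, suppose that a party enters \textsc{data} after slot $s$. It received the second closing one in slot $s-1$ or $s$. By Lemma~\ref{lem:modes}, both parties ran the same \textsc{sync} without erasures up to slot $s-1$. Both have therefore rewound to $m^*$. If slot $s$ is not erased, a new steady period begins in the required way. If it is erased, its receiver keeps $m^*$ and starts a call. As before, the other party appends at most $2\ell$ bits, and $(*)$ is preserved.
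\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:correct}]
Call a slot \emph{normal} if it is not erased and the parties are steady when it begins. Call it \emph{productive} if it is normal and neither void nor stuffed. By Lemma~\ref{lem:recover}, the $i$th productive slot carries $m_i$, and $n$ productive slots suffice.

By Lemma~\ref{lem:modes}~ii), at most $(2\ell+10)e+2ke'$ slots are not normal. If a normal slot $s$ is stuffed, then the previous $\ell-1$ slots of its sender were productive. Thus slot $s-2$ carried a bit $m_i$ whose index is counted by $F$, and there are at most $F$ such slots $s$. A normal void slot either follows a normal stuffed slot or opens a steady period other than the first. So there are at most $F+e$ of those. Adding the three counts proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower} and of the lower bounds in Theorem~\ref{th:main} and Corollary~\ref{cor:adv}]
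Mask the protocol using Lemma~\ref{lem:mask} with $v=2\ell-3$, so that $F\leq2^{1-\ell}n+o(n)$ with probability $1-o(1)$. By Chebyshev's inequality, $e\leq\epsilon N+o(N)$ and $e'\leq5\ell\epsilon^2N+o(N)$ with probability $1-o(1)$. Theorem~\ref{th:correct} now gives Theorem~\ref{th:lower}. The choice $\ell=\lceil\log\frac1\epsilon\rceil$ gives the lower bound in Theorem~\ref{th:main}.

Against an adversary, Alice draws the seed privately. She sends it using a binary code of length $\lceil3\epsilon N\rceil$ and distance greater than $\epsilon N$, which exists for large $N$ by the Gilbert--Varshamov bound. The number $F$ does not depend on the erasures, and $e'\leq e\leq\epsilon N$. Theorem~\ref{th:correct} gives
$$
\capadv(\epsilon)\geq\frac{1-(2\ell+2k+14)\epsilon}{1+2^{2-\ell}},
$$
and we choose $\ell$ as before.
\end{IEEEproof}

\section{Proof of the upper bound in Theorem~\ref{th:strong}}\label{sec:potential}

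\subsection{A potential function for arbitrary simulations}

From now on, $\pi$ is pointer chasing on the $q$-ary tree of depth $n$. The nodes are the strings of length at most $n$. A node belongs to Alice if its length is even, and to Bob otherwise. Alice's input $X=(X_u)$ assigns a label in $\Z_q$ to each of her internal nodes, and Bob's input $Y=(Y_u)$ does the same for his. The transcript $\Gamma$ is the leaf reached from the root by following the labels.

We take all labels independent and uniform, and we use only the average error probability. Any coins of the simulation can then be fixed without increasing the error. So we consider deterministic simulations only.

Write $X\sim u$ if the label of every proper prefix of $u$ that belongs to Alice points towards $u$. Define $Y\sim u$ likewise. Then $u\preceq\Gamma$ if and only if $X\sim u$ and $Y\sim u$.

A \emph{state} is a distribution under which $X$ and $Y$ are independent. Given a state, put
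$$
a(u)=\Pr(X\sim u),\qquad b(u)=\Pr(Y\sim u),\qquad \mu(u)=a(u)b(u)=\Pr(u\preceq\Gamma).
$$
Both $a$ and $b$ are nonincreasing along paths from the root. A node of Bob has the same value of $a$ as its children, and a node of Alice has the same value of $b$ as its children. Two incomparable nodes $u,w$ \emph{split at Alice} if their longest common prefix belongs to Alice. In that case $a(u)+a(w)\leq1$. If they split at Bob, then $b(u)+b(w)\leq1$.

Order the nodes by length, and lexicographically within each length. Let $X_{<u}$ denote Alice's labels at the nodes before $u$. These determine whether $X\sim u$. For a node $u$ of Alice, put $\omega(u)=b(u)$, and if $u$ is internal, put
$$
d(u)=a(u)\bigl(\log q-H(X_u\mid X_{<u},X\sim u)\bigr).
$$
Here and below, an expression with the factor $a(u)=0$ is taken to be zero. For nodes of Bob, exchange the roles of the parties. The \emph{potential} of the state is
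$$
\Phi=\sum_{u\text{ internal}}\omega(u)d(u).
$$

Suppose now that Alice sends a letter $M$ that is a function of $X$. For her internal nodes, put
$$
\iota(u)=a(u)\,I(X_u;M\mid X_{<u},X\sim u),
$$
and put $\iota(u)=0$ for all other nodes. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_u\iota(u)\leq I(X;M)=H(M)\leq\log q.
\end{equation}
The \emph{gain} of the letter is $\sum_u\omega(u)\iota(u)$, and its \emph{loss} $\lambda$ is $\log q$ minus its gain. By \eqref{eq:chain},
\begin{equation}\label{eq:loss}
\log q\geq\lambda\geq\bigl(\log q-H(M)\bigr)+\sum_u(1-\omega(u))\iota(u)\geq0.
\end{equation}
The definitions for a letter of Bob are symmetric.

\begin{lemma}\label{lem:gain}
Conditioning a state on a letter $M$ gives a new state. For each internal node $u$, the expected increase of $\omega(u)d(u)$ is $\omega(u)\iota(u)$. In particular, the expected increase of $\Phi$ is the gain.
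\end{lemma}

\begin{IEEEproof}
Let Alice be the sender. Only the law of $X$ changes. At a node of Bob, $d(u)$ is unchanged and $\omega(u)=a(u)$ is preserved in expectation. At a node of Alice, $\omega(u)$ is unchanged, and the new value of $d(u)$ has expectation
$a(u)\bigl(\log q-H(X_u\mid X_{<u},M,X\sim u)\bigr)=d(u)+\iota(u)$.
\end{IEEEproof}

Given a simulation, let $\F_t$ consist of the letters sent in slots $1,\ldots,t$, whether erased or not, and the erasure indicators of these slots. For a fixed erasure pattern, the inputs that produce given letters form a product set. Hence the law of $(X,Y)$ given $\F_t$ is a state, and we denote its parameters by $\omega_t,d_t,\mu_t,\Phi_t$. Given $\F_{t-1}$, the letter of slot $t$ is a function of its sender's input. We denote its parameters by $\iota_t$ and $\lambda_t$. They are functions of $\F_{t-1}$.

\begin{lemma}\label{lem:total}
A simulation with $N$ slots and average error probability $p$, over a noiseless channel or an erasure channel, satisfies
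$$
\E\sum_{t=1}^N\lambda_t\leq(N-n)\log q+1+2pn\log q
\qquad\text{and}\qquad
\Pr\bigl(\mu_N(\Gamma)<3/4\bigr)\leq10p.
$$
\end{lemma}

\begin{IEEEproof}
Given $\F_N$, the two outputs are independent. Let $\hat\Gamma$ be the likeliest value of Alice's output given $\F_N$. Her output equals $\hat\Gamma$ with at least the probability that it equals Bob's output. Hence $\Pr(\hat\Gamma\neq\Gamma)\leq2p$. Markov's inequality gives $\Pr(\mu_N(\hat\Gamma)<3/4)\leq8p$, which proves the second claim. Fano's inequality gives $H(\Gamma\mid\F_N)\leq1+2pn\log q$.

In any state, the sum of $\mu(u)$ over the internal nodes is $n$, and
$$
H(\Gamma)=\sum_{u\text{ internal}}\mu(u)\,H(\text{label of }u\mid u\preceq\Gamma).
$$
For a node of Alice, independence shows that the last entropy is $H(X_u\mid X\sim u)$, and similarly for Bob. Since conditioning reduces entropy,
\begin{equation}\label{eq:deficit}
\omega(u)d(u)\geq\mu(u)\bigl(\log q-H(\text{label of }u\mid u\preceq\Gamma)\bigr).
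\end{equation}
Summing over $u$ gives $\E\Phi_N\geq n\log q-H(\Gamma\mid\F_N)$. As $\Phi_0=0$, the first claim follows from Lemma~\ref{lem:gain}.
\end{IEEEproof}

\subsection{Counting the changes of speaker}

A \emph{run} of a sequence of transmissions is a maximal block of consecutive transmissions by the same party. We bound the number of runs from below for any correct simulation, and from above for a random erasure pattern.

\begin{lemma}\label{lem:runs}
Consider a simulation over a noiseless channel, with $N$ slots forming $\mathsf{R}$ runs and with average error probability $p$. Then
$$
\mathsf{R}\geq n-\gamma_q(N-n)-c_q(1+pn),
$$
where $c_q$ depends only on $q$.
\end{lemma}

\begin{IEEEproof}
Let $\theta=\frac{3}{2q}\leq\frac34$. For each node $u$, let $T_u$ be the first $t\geq0$ with $\omega_t(u)\geq\theta$, or $\infty$ if there is none. Put $S_u=\min\{T_u,N\}$. Call an internal node $u$ \emph{early} if some child $uc$ satisfies $uc\preceq\Gamma$ and $T_{uc}\leq S_u$. We first bound the number $K$ of early nodes.

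The function $\phi(x)=x\log(qx)-(x-1/q)\log e$ is convex and nonnegative. Moreover, $\phi(x)/x$ increases for $x\geq1/q$. So $\phi(x)\geq\kappa x$ for $x\geq\theta$, where
$$
\kappa=\phi(\theta)/\theta=\bigl(\ln\tfrac32-\tfrac13\bigr)\log e>\tfrac1{14}\log e.
$$
Fix $u$ and condition on $u\preceq\Gamma$. Under this measure, $p_t(c)=\Pr(uc\preceq\Gamma\mid\F_t,\,u\preceq\Gamma)$ is a martingale. For a node of Alice we have $p_t(c)=a_t(uc)/a_t(u)\geq\omega_t(uc)$, and the same inequality holds for a node of Bob. Optional stopping at $\min\{T_{uc},S_u\}$ gives
$$
\E[\phi(p_{S_u}(c))\mid u\preceq\Gamma]\geq\kappa\Pr(uc\preceq\Gamma,\ T_{uc}\leq S_u\mid u\preceq\Gamma).
$$
Now $\sum_c\phi(p_t(c))=\log q-H(p_t)$. By \eqref{eq:deficit} and Lemma~\ref{lem:gain},
$$
\kappa\Pr(u\text{ is early})\leq\E[\omega_{S_u}(u)d_{S_u}(u)]
=\E\sum_{t\leq S_u}\omega_{t-1}(u)\iota_t(u)
\leq\frac{\theta}{1-\theta}\,\E\sum_{t\leq N}(1-\omega_{t-1}(u))\iota_t(u).
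$$
The last step uses $\omega_{t-1}(u)<\theta$ for $t\leq S_u$. Summing over $u$ and using \eqref{eq:loss}, we obtain
\begin{equation}\label{eq:early}
2\,\E K\leq\frac{\gamma_q}{\log q}\,\E\sum_{t\leq N}\lambda_t.
\end{equation}

Consider an execution with $\mu_N(\Gamma)\geq3/4$. All the times $t_i=T_{\Gamma^i}$ are then finite, and $t_i\leq t_{i+2}$. Let $i\leq n-2$ be even, and suppose that neither $\Gamma^i$ nor $\Gamma^{i+1}$ is early. Then $t_i<t_{i+1}<t_{i+2}$. The function $a$ changes only when Alice sends, so slot $t_{i+1}$ is hers. Likewise, slot $t_{i+2}$ is Bob's. These pairs of slots occur in increasing order as $i$ grows. Hence $\mathsf{R}\geq n-1-2K$.

Taking expectations and using Lemma~\ref{lem:total}, we get $\mathsf{R}\geq(1-10p)n-1-2\,\E K$. The result follows from \eqref{eq:early} and the first claim of Lemma~\ref{lem:total}.
\end{IEEEproof}

\begin{lemma}\label{lem:schedule}
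For any fixed order of speaking on $N$ slots, the unerased slots form at most $1+\frac{1-\epsilon}{1+\epsilon}N$ runs in expectation.
\end{lemma}

\begin{IEEEproof}
Let $s_j\in\{-1,1\}$ indicate the sender of slot $j$. Let $y_j$ be the expected sign of the last unerased slot among the first $j$, where the sign is $0$ if there is no such slot. Then $y_0=0$ and $y_j=\epsilon y_{j-1}+(1-\epsilon)s_j$. Put $x_j=-s_jy_{j-1}$. Slot $j$ starts a run other than the first with probability at most $(1-\epsilon)(1+x_j)/2$.

Squaring the recursion gives $y_j^2=\epsilon^2x_j^2-2\epsilon(1-\epsilon)x_j+(1-\epsilon)^2$. Also $\sum_{j=1}^Ny_j^2\geq\sum_{j=1}^Nx_j^2$. By convexity, the average $\bar x$ of the $x_j$ satisfies $(1+\epsilon)\bar x^2+2\epsilon\bar x\leq1-\epsilon$. Thus $\bar x\leq\frac{1-\epsilon}{1+\epsilon}$, and so $(1-\epsilon)(1+\bar x)/2\leq\frac{1-\epsilon}{1+\epsilon}$.
\end{IEEEproof}

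\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:strong}]
Take simulations with vanishing error probability. Once the erasure pattern is fixed, the unerased slots form a simulation over a noiseless channel. Apply Lemma~\ref{lem:runs} to it and average over the pattern. The number $\mathsf{R}$ of runs of unerased slots satisfies
\begin{equation}\label{eq:runs}
\E\mathsf{R}\geq n-\gamma_q\bigl((1-\epsilon)N-n\bigr)-o(n).
\end{equation}
With Lemma~\ref{lem:schedule}, this gives $(1+\gamma_q)n\leq\frac{1-\epsilon}{1+\epsilon}(1+\gamma_q+\gamma_q\epsilon)N+o(n)$, as required.
\end{IEEEproof}

\section{Error-pattern analysis and proof of Theorem~\ref{th:main}}\label{sec:pattern}

In this section $q=2$, so that all losses lie in $[0,1]$. We study the effect of a single erasure in the following setting.

An \emph{experiment of length $W$} starts by drawing a finite random variable $\Omega$. Its value specifies a state, a first sender, and deterministic strategies for $W$ alternating slots. The inputs are drawn from that state, and the strategies are executed twice on these same inputs. In the \emph{clean} execution, nothing is erased. In the \emph{damaged} execution, the first slot is erased and no other. Let $Z$ and $\tZ$ be the strings of bits sent in the two executions.

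Write $\lambda(z)$ for the loss of the next bit in the clean execution, given $\Omega$ and $Z^{|z|}=z$. Define $\tilde\lambda(z)$ in the same way for the damaged execution. The dependence on $\Omega$ is suppressed in the notation, and unconditional expectations include the average over $\Omega$.

\begin{theorem}\label{th:one}
There is an absolute constant $C$ with the following property. Let $0<\rho\leq1$, $L=\log\frac1\rho$ and $W=2\lceil8L\rceil+2$. If an experiment of length $W$ satisfies $\E\lambda(Z^j)\leq\rho$ for all $0\leq j<W$, then
$$
\E\sum_{j=1}^{W-1}\tilde\lambda(\tZ^j)\geq2L-C.
$$
\end{theorem}

Section~\ref{sec:pointer} describes bits with small loss. Section~\ref{sec:one} proves Theorem~\ref{th:one}, and Section~\ref{sec:final} sums its conclusion over the erasures of a simulation.

\subsection{Bits with small loss}\label{sec:pointer}

The three lemmas below also hold with the parties exchanged. The first one locates the information carried by a bit.

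\begin{lemma}\label{lem:local}
Let Alice send a bit $M$ in some state, and let $w$ be any node. Let $U$ be the set of her internal nodes $u$ such that $u\prec w$, or $u$ and $w$ split at Alice. Then $\sum_{u\in U}\iota(u)\leq3\sqrt{1-a(w)}$.
\end{lemma}

\begin{IEEEproof}
Let $V$ be the indicator of $X\sim w$. Let $G=M$ if $V=0$, and let $G$ be a third symbol if $V=1$. Fix $u\in U$ and condition on a value of $X_{<u}$ with $X\sim u$. If $u\prec w$, the event $V=1$ determines $X_u$. If $u$ and $w$ split at Alice, this event is impossible. In both cases, under this conditioning,
$$
I(X_u;M)\leq I(X_u;V,M)=I(X_u;G).
$$
Hence $\iota(u)\leq I(X_u;G\mid X_{<u})$. With $\eta=1-a(w)$, the chain rule bounds the sum by $H(G)\leq h(\eta)+\eta$. This is at most $3\sqrt\eta$, because $h(\eta)\leq2\sqrt{\eta(1-\eta)}$.
\end{IEEEproof}

The nodes $w$ with $a(w)\geq0.99$ and $b(w)\geq0.99$ form a path starting at the root. We call the last node of this path the \emph{pointer} of the state.

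\begin{lemma}\label{lem:pointer}
Let Alice send a bit with loss $\lambda\leq1/200$, in a state with pointer $w$. Then:
\begin{enumerate}[i)]
\item Each value of the bit has probability between $\frac12e^{-2\sqrt\lambda}$ and $\frac12e^{2\sqrt\lambda}$, and in particular at least $0.4$.
\item $\sum_{u\not\succeq w}\iota(u)\leq3\sqrt{1-a(w)}+2\lambda$.
\item The pointer $w$ is an internal node of Alice, and $1-b(w)\leq2\lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let the two probabilities be $(1\pm x)/2$. By \eqref{eq:loss} and Pinsker's inequality, $x^2\leq2\lambda\ln2$, which gives i).

If a node $u$ of Alice and $w$ split at Bob, then $\omega(u)=b(u)\leq0.01$. By \eqref{eq:loss}, such nodes contribute at most $2\lambda$ to the sum in ii). Lemma~\ref{lem:local} covers the remaining nodes.

The sum of all the $\iota(u)$ is at least the gain $1-\lambda$. So ii) gives $\sum_{u\succeq w}\iota(u)\geq0.7-3\lambda>1/2$. Thus $w$ is internal. Since $b(u)\leq b(w)$ for $u\succeq w$, inequality \eqref{eq:loss} gives $\lambda\geq(1-b(w))/2$. Suppose that $w$ belongs to Bob. Its children have the same value of $a$ as $w$, so they have $b<0.99$ by the maximality of $w$. The same then holds for every node of Alice below $w$, and \eqref{eq:loss} gives $\lambda>1/200$. This contradiction proves iii).
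\end{IEEEproof}

The next lemma shows that the pointer moves down, in a direction that records the bit sent.

\begin{lemma}\label{lem:move}
In a state with pointer $w$, let Alice send a bit $c$, and then let Bob send a bit. Suppose that Alice's loss, and Bob's loss for both values of $c$, are at most $\lambda^*\leq1/200$. Let $w_c$ be the pointer after Alice's bit. Then $w_0$ and $w_1$ extend different children of $w$, and $1-a(w)\leq2\lambda^*$.
\end{lemma}

\begin{IEEEproof}
Alice's bit changes $a$ to some $a_c$ and leaves $b$ unchanged. By Lemma~\ref{lem:pointer}~i), $a_c(w)\geq1-0.01/0.4$. Also $b(w)\geq0.99$, so $w$ and $w_c$ are comparable. By Lemma~\ref{lem:pointer}~iii), $w$ belongs to Alice and $w_c$ to Bob. If $w_c\prec w$, then the child of $w_c$ towards $w$ has $a_c\geq0.99$ and $b\geq0.99$, against the maximality of $w_c$. Hence $w\prec w_c$.

The function $a$ is an average of $a_0$ and $a_1$. If $w_0$ and $w_1$ extended the same child of $w$, that child would have $a\geq0.99$ and $b\geq0.99$, against the maximality of $w$. Finally, Lemma~\ref{lem:pointer}~iii), applied to Bob's bit, gives $1-a_c(w)\leq1-a_c(w_c)\leq2\lambda^*$. Averaging over $c$ completes the proof.
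\end{IEEEproof}

\subsection{The cost of one erasure}\label{sec:one}

We now prove Theorem~\ref{th:one}. By symmetry, we may call the first sender Alice for every value of $\Omega$. We will use several times that $W^2\sqrt\rho=O(1)$.

Fix $\Omega$ and a string $z$ of length $j$. The inputs with $Z^j=z$ form a product set $A_z\times B_z$. Here $A_z$ consists of the inputs on which Alice sends the odd-numbered bits of $z$ when she receives the even-numbered ones. Alice does not see the erasure, so the inputs with $\tZ^j=z$ form a set $A_z\times\tilde B_z$ with the \emph{same} first factor. Writing $\alpha(z),\beta(z),\tilde\beta(z)$ for the probabilities of $A_z,B_z,\tilde B_z$, we have
$$
Q(z):=\Pr(Z^j=z\mid\Omega)=\alpha(z)\beta(z),\qquad
\tilde Q(z):=\Pr(\tZ^j=z\mid\Omega)=\alpha(z)\tilde\beta(z).
$$
After $z$, the clean state has parameters $a_z,b_z$ and a pointer $w_z$. The damaged state has parameters $a_z,\tilde b_z$.

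Let the \emph{twin} $z^\dagger$ be $z$ with its first bit flipped; the empty string $\varnothing$ is its own twin. In the damaged execution Bob does not see the first bit. Hence $\tilde B_z=\tilde B_{z^\dagger}$, and his next bit is the same function of $Y$ after $z$ and after $z^\dagger$.

Set $\lambda(z)=1$ when $Q(z)=0$. For $|z|\leq W-2$, put $\lambda^*(z)=\max\{\lambda(z),\lambda(z0),\lambda(z1)\}$. If $Q(z)>0$, then
$$
\lambda^*(z)\leq200\lambda(z)+2.5\,\E[\lambda(Z^{j+1})\mid\Omega,\,Z^j=z].
$$
This is trivial if $\lambda(z)>1/200$, and follows from Lemma~\ref{lem:pointer}~i) otherwise. Therefore
\begin{equation}\label{eq:star}
\E\lambda^*(Z^j)\leq203\rho\qquad(0\leq j\leq W-2).
\end{equation}
Call $z$ \emph{regular} if $\sum_{y\preceq z}\sqrt{\lambda^*(y)}\leq1/20$. Call it \emph{safe} if both $z$ and $z^\dagger$ are regular. Both properties pass to prefixes. Lemmas~\ref{lem:pointer} and~\ref{lem:move} give the following facts.
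\begin{enumerate}[(F1)]
\item If $z$ is regular, then $a_z(w_z)$ and $b_z(w_z)$ are at least $1-2\lambda^*(z)$.
\item If two distinct regular strings have the same length and longest common prefix $y$, then their pointers extend different children of $w_y$.
\item If $|z|=j$ and all proper prefixes of $z$ are regular, then $2^{\lceil j/2\rceil}\alpha(z)$, $2^{\lfloor j/2\rfloor}\beta(z)$ and $2^jQ(z)$ all lie in $[e^{-0.1},e^{0.1}]$.
\end{enumerate}

Let $\tau$ be the first $j\geq0$ such that $\tZ^j$ is not safe or $j=W-2$. Put
$$
k_j=\lfloor j/2\rfloor,\qquad\Lambda_j=2^{k_j}\tilde\beta(\tZ^j).
$$
By (F3), up to time $\tau$, the variable $\Lambda_j$ is within a constant factor of the likelihood ratio of the two executions. We have $\Lambda_0=1$, and Alice's bits leave $\Lambda$ unchanged. A bit of Bob multiplies it by twice the conditional probability of that bit. So $\Lambda$ at most doubles at each bit of Bob, and $1/\Lambda_j$ is a supermartingale.

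The next two lemmas bound the losses of the two parties in the damaged execution.

\begin{lemma}\label{lem:alice}
$\displaystyle\E\sum_{2\leq j<\tau,\ j\text{ even}}\tilde\lambda(\tZ^j)\geq\E\log\Lambda_\tau-O(1).$
\end{lemma}

\begin{IEEEproof}
Let $\mathcal E$ be the event that, for some $j\leq W-2$, the string $Z^j$ is not regular or $w_{Z^j}\not\preceq\Gamma$. By \eqref{eq:star}, Markov's inequality and (F1), we have $\Pr(\mathcal E)=O(W\sqrt\rho)$.

Condition on $\Omega$ and on $\tZ^j=z$, where $z$ is safe and $j$ is even. Alice's conditional law and her next bit are the same as in the clean execution after $z$. So the numbers $\iota(u)$ are the same too. By Lemma~\ref{lem:pointer}~ii) and (F1), her gain in the damaged execution is
$$
\sum_u\tilde b_z(u)\iota(u)\leq\tilde b_z(w_z)+3\sqrt{2\lambda^*(z)}+2\lambda^*(z)
\leq a_z(w_z)\tilde b_z(w_z)+5\sqrt{\lambda^*(z)}.
$$
The product $a_z(w_z)\tilde b_z(w_z)$ is the conditional probability that $w_z\preceq\Gamma$. Outside $\mathcal E$, fact (F2) shows that $w_z\preceq\Gamma$ forces $Z^j=z$. The conditional probability of $Z^j=z$ is at most $Q(z)/\tilde Q(z)$, which is at most $2/\Lambda_j$ by (F3). Hence
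$$
\tilde\lambda(z)\geq(1-2/\Lambda_j)^+-\Pr(\mathcal E\mid\Omega,\,\tZ^j=z)-5\sqrt{\lambda^*(z)}.
$$
Sum over the even $j$ with $2\leq j<\tau$ and take expectations. The middle terms contribute at most $W\Pr(\mathcal E)=O(1)$. The last terms contribute at most $1/4$, by regularity.

It remains to see that the first terms always sum to at least $\log\Lambda_\tau-4$. Let $r=\lfloor\log\Lambda_\tau\rfloor\leq k_\tau$; we may assume that $r\geq2$. For $1\leq i\leq r-1$, the index $j=2(k_\tau-i)$ appears in the sum, and $\Lambda_j\geq2^{r-i}$. So the sum is at least $\sum_{i=1}^{r-1}(1-2^{i+1-r})\geq r-3$.
\end{IEEEproof}

\begin{lemma}\label{lem:bob}
$\displaystyle\E\sum_{j<\tau,\ j\text{ odd}}\tilde\lambda(\tZ^j)\geq\E\Bigl[\frac14k_\tau+\frac34\log\Lambda_\tau\Bigr]-O(1).$
\end{lemma}

\begin{IEEEproof}
Condition on $\Omega$ and on $\tZ^j\in\{z,z^\dagger\}$, where $z$ is safe and $j$ is odd. Bob's next bit has the same entropy $H_j$, and the same numbers $\iota(u)$, after both strings. Its average gain is therefore $\sum_u\bar a(u)\iota(u)$, where
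$$
\bar a=\frac{\alpha(z)a_z+\alpha(z^\dagger)a_{z^\dagger}}{\alpha(z)+\alpha(z^\dagger)}.
$$
By (F3), both weights in this average are at most $0.6$.

Let $w=w_\varnothing$, which is a node of Alice. By (F2), the pointers $w_z$ and $w_{z^\dagger}$ extend different children of $w$. Let $u$ be a node of Bob such that $w\prec u$, or $u$ and $w$ split at Alice. Then $u$ and at least one of these two pointers split at Alice. So one of $a_z(u)$ and $a_{z^\dagger}(u)$ is at most $0.01$, and $\bar a(u)\leq3/4$. All other internal nodes of Bob are covered by Lemma~\ref{lem:local}, with the parties exchanged. Using \eqref{eq:chain}, we find that the average loss is at least
$$
\frac14+\frac34(1-H_j)-3\sqrt{1-\tilde b_z(w)}.
$$

Here $1-H_j$ is the conditional expectation of $\log\Lambda_{j+1}-\log\Lambda_j$. The event $j<\tau$ does not distinguish between twins, so we may sum over the odd $j<\tau$. There are $k_\tau$ of these, and we obtain the main term of the lemma.

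For the error term, note that $\tau>0$ requires $\varnothing$ to be regular. For such $\Omega$, the mean of $1-\tilde b_{\tZ^j}(w)$ is $1-b_\varnothing(w)\leq2\lambda^*(\varnothing)$. By Jensen's inequality and \eqref{eq:star}, the total expected error is $O(W\sqrt\rho)=O(1)$.
\end{IEEEproof}

The sum of the two main terms is $\E J_\tau$, where
$$
J_j=\frac14k_j+\frac74\log\Lambda_j.
$$
We now show that the damaged execution is unlikely to stop before $J$ is close to $2L$.

\begin{lemma}\label{lem:tail}
For all $s>0$, we have $\Pr(J_\tau\leq2L-4s)=O(2^{-s/2})$.
\end{lemma}

\begin{IEEEproof}
Put $L'=L-s$. The process $2^{-4J_j/7}=2^{-k_j/7}/\Lambda_j$ is a nonnegative supermartingale. By optional stopping, the probability that $J_j\geq2L'$ for some $j\leq\tau$, and yet $J_\tau\leq2L'-2s$, is at most $2^{-8s/7}$.

It remains to bound the probability of the event $\mathcal D$ that $J_j<2L'$ for all $j\leq\tau$. On this event, for all $j\leq\tau$,
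\begin{equation}\label{eq:tent}
\log\Lambda_j\leq\min\Bigl\{k_j,\frac{8L'-k_j}{7}\Bigr\}\leq\theta_j,
\qquad\text{where }\theta_j:=L'-\frac{|k_j-L'|}{7}.
\end{equation}
If $\mathcal D$ holds and $\tau=W-2$, then $k_\tau\geq8L$, and so $\log\Lambda_\tau\leq-8s/7$. Since $\E[1/\Lambda_\tau]\leq1$, this has probability at most $2^{-8s/7}$.

If $\mathcal D$ holds and $\tau<W-2$, then $\tZ^\tau$ is not safe. By \eqref{eq:tent}, the random variable
$$
\Delta=\sum_{j=0}^{W-2}\mathbf 1\{j\leq\tau,\ \Lambda_j\leq2^{\theta_j}\}
\Bigl(\sqrt{\lambda^*(\tZ^j)}+\sqrt{\lambda^*((\tZ^j)^\dagger)}\Bigr)
$$
then exceeds $1/20$. We bound $\E\Delta$ by passing to the clean execution. Let $z$ be a value of $\tZ^j$ for which the indicator equals $1$. All proper prefixes of $z$ and $z^\dagger$ are regular, so (F3) gives
$$
\tilde Q(z)\leq e^{0.1}2^{-j}2^{\theta_j}\leq2^{\theta_j+1}\min\{Q(z),Q(z^\dagger)\}.
$$
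By Jensen's inequality, \eqref{eq:star} and $\rho=2^{-L}$,
$$
\E\Delta\leq2\sum_j\sqrt{406\cdot2^{\theta_j}\rho}
=2\sqrt{406}\;2^{-s/2}\sum_j2^{-|k_j-L'|/14}=O(2^{-s/2}).
$$
Markov's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:one}]
Integrating Lemma~\ref{lem:tail} over $s$ gives $\E J_\tau\geq2L-O(1)$. Losses are nonnegative, so the theorem follows by adding Lemmas~\ref{lem:alice} and~\ref{lem:bob}.
\end{IEEEproof}

\subsection{Summing over the erasures}\label{sec:final}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $\epsilon$ be small, and take simulations of pointer chasing with vanishing error and $n/N\to1-\delta$. Lemma~\ref{lem:total} shows that $\delta\geq0$. We may assume that $\delta\leq2\epsilon\log\frac1\epsilon$, since otherwise there is nothing to prove.

Let $D=\lceil20\log\frac1\epsilon\rceil$. Call a slot \emph{quiet} if none of the preceding $D$ slots is erased. Let $\delta_0N$ and $\delta_1N$ be the expected total losses in the quiet slots and in the other slots, respectively. By Lemma~\ref{lem:total},
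\begin{equation}\label{eq:budget}
\delta_0+\delta_1\leq\delta+o(1).
\end{equation}

We first check that the order of speaking is nearly alternating. It has at least as many runs as its unerased part. By \eqref{eq:runs} and $\gamma_2<59$, at most $60\delta N+o(N)$ pairs of consecutive slots have the same sender. Let $\mathcal T$ be the set of $t$ with $D<t\leq N-D$ such that the senders alternate throughout $[t,t+D]$. Then $|\mathcal T|\geq(1-60D\delta)N-o(N)$. For large $N$, it follows that
$$
\xi:=\frac{|\mathcal T|}{N}(1-\epsilon)^{2D}\geq1-O\Bigl(\epsilon\log^2\frac1\epsilon\Bigr)\geq\frac12.
$$

Put $\rho=2\delta_0+\epsilon$, which is at most $1$ by \eqref{eq:budget}. Define $L$ and $W$ as in Theorem~\ref{th:one}. Then $L\leq\log\frac1\epsilon$ and $W\leq D$. We form an experiment as follows. Choose $t$ uniformly from $\mathcal T$, draw $\F_{t-1}$ conditioned on slot $t$ being quiet, and let $\Omega=(t,\F_{t-1})$. The state is the law of the inputs given $\F_{t-1}$. The strategies are those of the simulation in slots $t,\ldots,t+W-1$.

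Fix $0\leq j<W$. With probability $(1-\epsilon)^{D+j}\geq(1-\epsilon)^{2D}$, no slot in $[t-D,t+j-1]$ is erased. In that case slot $t+j$ is quiet, and $\lambda_{t+j}=\lambda(Z^j)$. Summing over $t\in\mathcal T$ gives $\xi\,\E\lambda(Z^j)\leq\delta_0$. So the experiment satisfies the hypothesis of Theorem~\ref{th:one}.

Now let $1\leq j<W$. With probability at least $\epsilon(1-\epsilon)^{2D}$, slot $t$ is the only erased slot in $[t-D,t+j-1]$. In that case slot $t+j$ is not quiet, and $\lambda_{t+j}=\tilde\lambda(\tZ^j)$. In any execution, a slot arises from at most one such pair $(t,j)$, because $t$ must be the last erasure before it. Summing over $t$ and $j$ and applying Theorem~\ref{th:one}, we get
$$
\delta_1\geq\xi\epsilon\,\E\sum_{j=1}^{W-1}\tilde\lambda(\tZ^j)\geq\xi\epsilon(2L-C)\geq2\epsilon L-O(\epsilon).
$$
Write $x=\delta_0/\epsilon$, so that $L=\log\frac1\epsilon-\log(1+2x)$. By \eqref{eq:budget},
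$$
\delta+o(1)\geq2\epsilon\log\frac1\epsilon+\epsilon\bigl(x-2\log(1+2x)\bigr)-O(\epsilon).
$$
The function $x-2\log(1+2x)$ is bounded below on $x\geq0$. Hence $\delta\geq2\epsilon\log\frac1\epsilon-O(\epsilon)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Corollary~\ref{cor:adv}]
Let $\epsilon'<\epsilon$. Independent erasures of probability $\epsilon'$ stay within the adversary's budget with probability $1-o(1)$. So the upper bound just proved, which covers randomized simulations, applies with $\epsilon'$. Now let $\epsilon'$ increase to $\epsilon$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For alternating protocols and simulations with a fixed order of speaking, we have determined the interactive capacity of the erasure channel in two regimes. Over a large alphabet, a retransmission can be requested almost for free, and the capacity tends to $\frac{1-\epsilon}{1+\epsilon}$. Over the binary alphabet at low noise, the request is the dominant cost, and the capacity is $1-2h(\epsilon)+O(\epsilon)$.

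Several questions remain. We have not determined the term of order $\epsilon$ in Theorem~\ref{th:main}, nor the value of $\capint(\epsilon)$ at any fixed $\epsilon\in(0,1)$. We do not know whether the $\log\log\frac1\epsilon$ factor in Corollary~\ref{cor:adv} is needed. Finally, our upper bounds use the fixed order of speaking, and it would be interesting to know whether the constant $2$ persists when the parties choose adaptively when to speak.

\end{document}
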